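# Undominated Tchebycheff Solutions in Convex Multi-Objective Learning from polylog(m) Samples per Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-guided multi-objective learning (MOL) seeks a Pareto optimal model with a prescribed trade-off among $m$ objectives. Guarantees for Tchebycheff scalarization (TCH) control only the worst weighted objective, so the learned model may still be dominated by a wide gap. The classic remedy, augmented TCH, puts a factor $m^2$ into the sample bound. We ask how many samples are needed for a model that is $\alpha$-optimal for TCH and in which no objective can be lowered by $\epsilon$ without raising another.

Our main result is structural. Bounded convex Lipschitz objectives on a compact convex domain of unit diameter, in any dimension, always admit a point at which gaining $\epsilon$ in one objective costs $\Omega(\epsilon^3/\log^2 m)$ in another. Weighted sums guarantee only $\epsilon/m$. Consequently, $\mathrm{poly}(\log m,1/\alpha,1/\epsilon)$ samples per objective suffice for all such losses. For generalized linear losses, we determine the sample complexity up to powers of $\log m$: it is $\min\{m,\epsilon^{-2}\}^2/(\alpha\epsilon)^2$. The same upper bound, with additional powers of $\log T$, holds for randomized mixtures of $T$ arbitrary models with bounded losses. These guarantees are statistical, and our learner does not run in polynomial time.

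## 1 Introduction

Multi-objective learning covers problems in which one model serves many tasks, clients or groups. Its basic requirement is Pareto optimality: no objective should be improvable for free. Preference-guided MOL also prescribes a trade-off, most directly through Tchebycheff scalarization, which minimizes the largest weighted objective. Agnostic federated learning (Mohri et al., 2019) and group robust optimization (Sagawa et al., 2020) use this formulation with uniform weights. Liu et al. (2026) treat general weights by online mirror descent (OMD-TCH) and obtain TCH error $\mathcal O(\sqrt{\log m/n})$ from $n$ samples per objective.

A small TCH error gives only approximate *weak* Pareto optimality, since every objective but the worst may be needlessly large. Several lines of work address this gap.

- *Pruning methods* discard dominated candidates. AdaOMD-TCH (Liu et al., 2026) does so before averaging the iterates. It helps in practice, but its guarantee still concerns only the TCH value. Moreover, an empirically Pareto optimal model can be far from every truly Pareto optimal one (Súkeník & Lampert, 2022).
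- *Fairness methods* require a minimax model to be Pareto optimal (Martinez et al., 2020) or lexicographically optimal. The latter requirement is unstable under estimation error and has to be relaxed (Diana et al., 2021).
- *Augmented TCH* adds a small multiple of the sum of the objectives (Steuer & Choo, 1983). This rules out domination, but each objective receives weight of order $1/m$, and the sample bound grows as $m^2$.

| Method | Losses | Undominated | Samples per objective |
|---|---|---|---|
| (Ada)OMD-TCH | convex Lipschitz | no | $\alpha^{-2}$ |
| Augmented TCH | convex Lipschitz | yes | $m^2(\alpha\epsilon)^{-2}$ |
| **Theorem 3.4(c)** | convex Lipschitz | yes | $\alpha^{-4}\epsilon^{-12}$ |
| **Theorem 3.4(a, b)** | generalized linear, or mixtures of $T$ models | yes | $\min\{m,\epsilon^{-2}\}^2(\alpha\epsilon)^{-2}$ |
| **Lower bound, Theorem 4.1** | linear | yes | $\min\{m,\epsilon^{-2}\}^2(\alpha\epsilon)^{-2}$ |

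**Table 1: Sample bounds**, omitting powers of $\log m$ and $\log T$. Only the first two methods are computationally efficient.

This paper asks whether the logarithmic dependence on $m$ survives when the output must be undominated. A learner that knows the objectives to accuracy $\delta$ needs a point with a *margin*: gaining $\epsilon$ in any objective must cost more than $\delta$ in another. The weighted-sum argument of Geoffrion (1968) gives margin $\epsilon/m$. To our knowledge, no dimension-free bound with a better dependence on $m$ has been published.

We prove that convex Lipschitz problems always contain a point with margin $\Omega(\epsilon^3/\log^2 m)$, and that any trade-off can be matched up to $\alpha$ at the price of a factor $\alpha$ in the margin. The proof combines a fixed-point argument with a log-concavity property of randomly perturbed TCH problems. A margin-based pruning rule then gives the bounds in Table 1. For generalized linear losses with $\alpha=\epsilon$ and $m\ge\epsilon^{-2}$, the optimal sample size is $\epsilon^{-8}$ up to powers of $\log m$, against $\epsilon^{-2}$ for weak optimality.

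Two further results show what this improvement depends on. Averaging is necessary: selecting a single undominated model from $m$ candidates can require $\Omega(m^2)$ samples. Some dependence on $m$ is also necessary: when $m$ is unrestricted, the best margin can be $\exp(-\Omega(\epsilon^{-1/2}))$.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise, $\|\cdot\|$ is Euclidean, and $C$ denotes an absolute constant. Throughout, $m\ge2$, $\alpha,\epsilon\in(0,1]$ and $\gamma\in(0,1/2]$.

### 2.1 Multi-objective learning

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $f=(f_1,\dots,f_m)$ with $f_i(\theta)=\mathbb E f_i(\theta;\xi)$. The learner receives $n$ independent samples $\xi$. Each reveals one loss function for every objective, as in the full sampling of Liu et al. (2026). For a preference $w\in[0,1]^m$, let

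$$\operatorname{TCH}(\theta;w)=\max_i w_if_i(\theta),\qquad \operatorname{TCH}^*=\min_{\theta\in\Theta}\operatorname{TCH}(\theta;w).$$

This includes $w\in\Delta_m$ and the more demanding scaling $w=\mathbf 1$.

**Definition 2.1 (Undominated solution).** A point $\hat\theta\in\Theta$ is *$\epsilon$-undominated* if there are no $\theta\in\Theta$ and $j\in[m]$ with $f(\theta)\le f(\hat\theta)-\epsilon e_j$. It is an *$(\alpha,\epsilon)$-solution* for $w$ if, in addition, $\operatorname{TCH}(\hat\theta;w)\le\operatorname{TCH}^*+\alpha$.

A point is Pareto optimal exactly when it is $\epsilon$-undominated for every $\epsilon>0$. Replacing $e_j$ by $\mathbf 1$ gives the usual weak notion.

### 2.2 Online mirror descent

We use the following Euclidean form of the OMD-TCH guarantee.

**Lemma 2.2 (Nemirovski et al., 2009; Liu et al., 2026).** Suppose $\Theta$ has diameter at most 1, and the losses $F_i(\cdot;\xi)$, $i\in[m]$, are convex and 2-Lipschitz with values in $[-2,2]$. From $n$ samples, OMD-TCH with exponentiated-gradient weights returns a point that minimizes $\max_i\mathbb E F_i(\theta;\xi)$ up to $C\sqrt{\log(m/\gamma)/n}$, with probability at least $1-\gamma$.

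The output can remain dominated however long the method runs. Take $\Theta=[0,1]$, $f_1=1$ and $f_2=c\theta$ with $c\le1/2$, and start at $\theta=1$. The weight of $f_2$ in round $t$ is at most $e^{-\eta_\lambda(t-1)/2}$. For step sizes $\eta_\theta$ and $\eta_\lambda\le1$, the iterates therefore move by at most $4c\eta_\theta/\eta_\lambda$ in total. The prescribed step sizes have a fixed ratio, so for a small constant $c$ all iterates stay above $1/2$. No pruning or averaging of them is $(c/2)$-undominated.

## 3 Margin-pruned TCH

Section 3.1 reduces the problem to choosing a reference point, and Section 3.2 gives a rule for choosing it. Section 3.3 states the guarantees. Section 3.4 relates them to earlier work.

### 3.1 Reference points with a margin

**Formulation.** For a reference point $z\in\mathbb R^m$, define the TCH value and the margin by

$$\rho(z)=\min_{\theta\in\Theta}\max_i\big(f_i(\theta)-z_i\big),\qquad \operatorname{mar}_\epsilon(z)=\min_j\rho(z-\epsilon e_j).$$

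For convex objectives, $\rho$ is convex and nonincreasing, and $\rho(z+s\mathbf 1)=\rho(z)-s$. If $\operatorname{mar}_\epsilon(f(\theta))\ge\delta>0$, then any point that improves on $\theta$ by $\epsilon$ in one objective is worse by at least $\delta$ in another.

**Analysis.** Suppose $\rho(z)\le0$ and $\operatorname{mar}_\epsilon(z)>\delta$. Every $\delta$-optimal solution of the problem defining $\rho(z)$ satisfies $f(\hat\theta)\le z+\delta\mathbf 1$, so it is $\epsilon$-undominated. OMD-TCH thus returns an undominated model once it is given a reference point with a margin. The difficulty is to show that such a point exists.

### 3.2 Pruning with a margin

**Key idea.** With noisy values, a candidate should be discarded whenever it *might* be dominated. This relation can have cycles, so the rule could discard every candidate. Theorem 3.2 shows that some candidate survives when averages of models are allowed.

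**Algorithm 1 (Margin-pruned TCH).** Set $\tau=\alpha\epsilon/(28M)$, with $M$ defined in (1) below.

1. Construct an estimate $\hat\rho$ with $\sup_z|\hat\rho(z)-\rho(z)|\le\tau$.
2. Keep each $z\in\tau\mathbb Z^m\cap[0,2]^m$ with $\hat\rho(z)\le\tau$ and $\min_j\hat\rho(z-\epsilon e_j)\ge5\tau$.
3. Choose a surviving $z$ that minimizes $\max_i w_iz_i$.
4. Return a $\tau$-optimal solution of $\min_\theta\max_i(f_i(\theta)-z_i)$.

**Complexity analysis.** Only steps 1 and 4 use data, and Appendix A.2 implements them. Step 2 searches a grid whose size is exponential in $m$.

### 3.3 Theoretical guarantees

**Assumption 3.1.** All losses take values in $[0,1]$, and one of the following holds.

- **(L) Convex Lipschitz losses.** $\Theta$ has diameter at most 1, and every $f_i(\cdot;\xi)$ is convex and 1-Lipschitz. Put $\kappa^2=1$.
- **(M) Mixtures.** $\Theta=\Delta_T$ and $f_i(\theta;\xi)=\sum_t\theta_t\ell_i(h_t;\xi)$. Here $h_1,\dots,h_T$ are $T\ge2$ arbitrary models fixed before sampling. Put $\kappa^2=8\log T$.

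In case (L), the losses are *generalized linear* if $f_i(\theta;\xi)=\ell_i(\langle\theta,x_i(\xi)\rangle;\xi)$, where $\|x_i(\xi)\|\le1$ and $\ell_i(\cdot;\xi)$ is convex and 1-Lipschitz. Define

$$M=\min\Big\{m,\ \frac{2^{21}\kappa^2\lceil32\log(6m)\rceil^2}{\epsilon^2}\Big\}.\tag{1}$$

The constants are not optimized. Our main theorem is the following.

**Theorem 3.2.** Suppose Assumption 3.1 holds. For every $\theta_0\in\Theta$ there is $\theta^\circ\in\Theta$ with

$$f(\theta^\circ)\le f(\theta_0)+\alpha\mathbf 1\qquad\text{and}\qquad \operatorname{mar}_\epsilon\big(f(\theta^\circ)\big)\ge\frac{\alpha\epsilon}{2M}.$$

**Remark 3.3.** In case (L), the margin is $\Omega(\alpha\epsilon^3/\log^2m)$ in every dimension. No smoothness, strong convexity or curvature of the Pareto front is needed. The proof is in Appendix A.1.

**Theorem 3.4.** Suppose Assumption 3.1 holds. For every preference $w$, Algorithm 1 returns an $(\alpha,\epsilon)$-solution with probability at least $1-\gamma$ from the following number of samples per objective:

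- **(a)** $CM^2(\alpha\epsilon)^{-2}\log(m/\gamma)$ for generalized linear losses;
- **(b)** $CM^2(\alpha\epsilon)^{-2}\log(mT/\gamma)$ in case (M);
- **(c)** $CM^4(\alpha\epsilon)^{-4}\log(m/\gamma)$ for arbitrary losses in case (L).

In (a) and (b), the guarantee holds for all preferences simultaneously.

**Remark 3.5.** Part (b) is an online-to-batch conversion that needs no convexity of the underlying losses. Given $T$ checkpoints and a held-out sample of size $\mathrm{polylog}(m,T)\,\alpha^{-2}\epsilon^{-6}$ per objective, it returns a randomized mixture that is an $(\alpha,\epsilon)$-solution among all mixtures of those checkpoints.

### 3.4 Conceptual comparison

**Scalarization-based methods.** In case (L), apply Lemma 2.2 to the augmented objectives $F_i=w_if_i+\frac{\alpha}{2m}\sum_jf_j$, with accuracy $\alpha\epsilon/(4m)$. The TCH error is then at most $\alpha$. A point that dominated the output by $\epsilon$ would lower $\max_iF_i$ by at least $\alpha\epsilon/(2m)$, which is impossible. This gives the baseline of $Cm^2(\alpha\epsilon)^{-2}\log(m/\gamma)$ samples. Theorem 4.1 shows that this efficient method is optimal up to $\log m$ when $m\le\epsilon^{-2}$.

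**Proper efficiency.** The margin is a version, at scale $\epsilon$, of the trade-off bound of Geoffrion (1968). Kesarwani et al. (2019) characterize approximate solutions with a prescribed trade-off bound, whereas Theorem 3.2 provides a bound that can always be met. It is a quantitative relative of the density theorem of Arrow, Barankin and Blackwell (1953).

**Pruning methods.** Step 2 of Algorithm 1 is modelled on the dominance test in AdaOMD-TCH. The analysis of that test uses exact comparisons, while its implementation uses mini-batch estimates. Our rule accounts for the estimation error and also tests averages of models. Relaxed dominance relations appear earlier in Ikeda et al. (2001), and steering by reference points goes back to Wierzbicki (1980).

## 4 Hard instances

The first lower bound matches Theorem 3.4(a), at constant confidence, up to a factor $\mathcal O(\log^5m)$.

**Theorem 4.1.** Let $\alpha\le1/16$ and $\epsilon\le1/64$. There are two instances of case (L), with affine losses on the same box, such that any learner returning an $(\alpha,\epsilon)$-solution for $w=\mathbf 1$ with probability at least $3/4$ on both needs

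$$n=\Omega\Big(\frac{\min\{m,\epsilon^{-2}\}^2}{\alpha^2\epsilon^2}\Big).$$

The second shows that pruning without averaging cannot achieve a polylogarithmic bound.

**Theorem 4.2.** Let $T=m\ge6$, $\alpha\le1/16$ and $\epsilon\le1/4$. Consider a learner that must output one of $h_1,\dots,h_T$. If it returns an $(\alpha,\epsilon)$-solution for $w=\mathbf 1$ with probability at least $3/4$ on all instances of case (M), then $n\ge m^2/8$.

At constant $\alpha$ and $\epsilon$, a mixture of the same models needs only $\mathcal O(\log^7m)$ samples by Theorem 3.4(b).

The third shows that $M$ cannot be replaced by any polynomial in $1/\epsilon$ alone.

**Theorem 4.3.** For every integer $K\ge1$ and $\epsilon=1/(640K^2)$, there is an instance of case (L), with a finite but very large $m$, in which $\operatorname{mar}_\epsilon(f(\theta))\le2^{-K}$ for every $\theta\in\Theta$.

The proofs are in Appendices A.3 and A.4.

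## 5 Conclusion

For bounded convex Lipschitz losses on a bounded domain, a preference-guided and approximately undominated model can be learned from polylogarithmically many samples per objective. The reason is that points with a large margin exist near every trade-off. For generalized linear losses, the resulting bound is optimal up to powers of $\log m$. Two questions remain open. One is whether a reference point with this margin can be found in polynomial time. The other is whether the bound of Theorem 3.4(a) holds for all convex Lipschitz losses when $m\gg\epsilon^{-2}$.

## A Proofs

### A.1 Theorem 3.2: lemmas and proof

We use three established results.

**Lemma A.1 (Prékopa, 1973).** If $G(\omega,q)\ge0$ is jointly log-concave on a product of Euclidean spaces, then $q\mapsto\int G(\omega,q)\,d\omega$ is log-concave.

**Lemma A.2 (Debreu, 1952).** Consider a game with finitely many players and nonempty compact convex strategy sets in Euclidean spaces. If all payoffs are continuous and each is concave in its player's own strategy, then a pure Nash equilibrium exists.

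**Lemma A.3 (Boucheron et al., 2013, Theorem 6.12).** Let $H\ge0$ be a function of finitely many independent variables $(U_a)$. Suppose that for each $a$ there is a function $H_a$ of the other variables such that $0\le H-H_a\le1$, and that $\sum_a(H-H_a)\le H$. Then $\mathbb Ee^H\le e^{(e-1)\mathbb EH}$.

The next lemma is the only place where the proof uses the geometry of the two cases.

**Lemma A.4.** Suppose Assumption 3.1 holds and $\Theta'\subset\Theta$ is compact and convex. Let $\lambda\in\Delta_m$, and let $p$ minimize $\langle\lambda,f\rangle$ on $\Theta'$. Let $U_a\in[0,1]$ be finitely many independent variables with labels $i(a)\in[m]$ and $\sum_a(\mathbb EU_a)e_{i(a)}=D\lambda$. Then

$$\mathbb E\max_{\theta\in\Theta'}\sum_aU_a\big(f_{i(a)}(p)-f_{i(a)}(\theta)\big)\le\kappa\sqrt D.$$

*Proof.* In case (L), extend each $f_i$ to a convex 1-Lipschitz function on $\mathbb R^d$. Optimality of $p$ gives subgradients $g_i\in\partial f_i(p)$ with

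$$\|g_i\|\le1,\qquad \Big\langle\sum_i\lambda_ig_i,\ \theta-p\Big\rangle\ge0\quad\text{for all }\theta\in\Theta'.\tag{2}$$

The sum in the statement is at most $\langle\sum_aU_ag_{i(a)},p-\theta\rangle$. By (2), this is at most $\|\sum_a(U_a-\mathbb EU_a)g_{i(a)}\|$, whose second moment is at most $\sum_a\mathbb EU_a^2\le D$.

In case (M), optimality of $p$ shows that replacing each $U_a$ by $U_a-\mathbb EU_a$ can only increase the sum. The maximum over $\Theta'$ is then at most the maximum over the $T$ vertices of $\Theta$. Symmetrization and the maximal inequality for $T$ Rademacher sums bound its expectation by $2\sqrt{2\log T}\,\mathbb E(\sum_aU_a^2)^{1/2}\le\sqrt{8D\log T}$. ∎

We now prove the key lemma. In it, $\rho'$ denotes the function $\rho$ with $\Theta'$ in place of $\Theta$.

**Lemma A.5.** Under Assumption 3.1, every nonempty compact convex $\Theta'\subset\Theta$ contains a point $\theta^\circ$ with $\min_j\rho'(f(\theta^\circ)-\epsilon e_j)\ge\epsilon/M$.

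The idea is as follows. If every point has a cheap improvement, we can lower the reference point in $N$ rounds, by about $k$ small random amounts per round. By log-concavity, the chance that it stays nearly attainable drops only by a factor polynomial in $m$ per round. A fixed point makes the starting point optimal for the mean of the random amounts, and this forces the same chance below $e^{-\Omega(Nk)}$. The two estimates conflict when $k$ is a large multiple of $\log m$.

*Proof.* If $M=m$, let $\theta^\circ$ minimize $\sum_if_i$ on $\Theta'$. Summing the coordinates of $f(\theta)\le f(\theta^\circ)-\epsilon e_j+s\mathbf 1$ gives $s\ge\epsilon/m$, as required.

Otherwise $M$ equals the second term in (1). Put $\delta=\epsilon/M$ and suppose the claim fails. Given $z\in\mathbb R^m$, choose $\theta\in\Theta'$ with $f(\theta)\le z+\rho'(z)\mathbf 1$. Some $j$ has $\rho'(f(\theta)-\epsilon e_j)<\delta$. By monotonicity, $\rho'(z-\epsilon e_j)\le\rho'(z)+\delta$.

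For $p\in\Theta'$, let $V_p(q)=\rho'(f(p)-q)$. This function is convex and nondecreasing in $q$, and jointly continuous in $(p,q)$. It satisfies

$$V_p(0)\le0,\qquad \min_jV_p(q+\epsilon e_j)\le V_p(q)+\delta\quad\text{for all }q\in\mathbb R^m.\tag{3}$$

Set

$$k=\lceil32\log(6m)\rceil,\quad N=\Big\lceil\frac{2^{12}\kappa^2k}{\epsilon^2}\Big\rceil,\quad D=Nk,\quad\sigma=\frac{\epsilon}{2k},\quad\beta=\frac{2D}{\sigma}.$$

Then $(32\kappa/\sigma)^2\le D\le M/256$. Hence

$$\frac{\kappa\sqrt D}{\sigma}\le\frac D{32},\qquad \beta\delta=\frac{4Dk}{M}\le\frac k{64}.\tag{4}$$

**Random reference points.** Fix $\mu_1,\dots,\mu_N\in\Delta_m$. For each $a=(t,s,i)\in[N]\times[k]\times[m]$, take an independent standard exponential variable $\omega_a$. Put $i(a)=i$ and

$$U_a=\exp\big(-\omega_a(1/\mu_{t,i}-1)\big),$$

with $U_a=0$ if $\mu_{t,i}=0$. Then $U_a\in[0,1]$ is convex in $\omega_a$. For $\omega_a>0$ it is continuous in $\mu_{t,i}\in[0,1]$. Direct integration gives

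$$\mathbb EU_a=\mu_{t,i},\qquad \mathbb EU_a^2=\frac{\mu_{t,i}}{2-\mu_{t,i}}\ge\frac{\mu_{t,i}}2.\tag{5}$$

Let $X_t=\sum_{s,i}U_{(t,s,i)}e_i$ and $W_t=X_1+\dots+X_t$, with $W_0=0$. Define

$$\Phi_t(q)=\mathbb E\exp\big(-\beta V_p(\sigma W_t+q)\big).$$

The map $(\omega,q)\mapsto V_p(\sigma W_t(\omega)+q)$ is convex, because $V_p$ is convex and nondecreasing and each coordinate of its argument is convex. The density of $\omega$ is log-concave. By Lemma A.1, $\Phi_t$ is log-concave in $q$. This use of logarithmic coordinates follows the multiplicative Prékopa–Leindler inequality; see Cordero-Erausquelin et al. (2004).

**A fixed point.** Let $\lambda=\frac1N\sum_t\mu_t$, and consider the following game.

- Player 0 chooses $p\in\Theta'$ and receives $-\langle\lambda,f(p)\rangle$.
- Player $t\in[N]$ chooses $\mu_t\in\Delta_m$ and receives $\sum_j\mu_{t,j}\Phi_{t-1}(\epsilon e_j)$.

The function $\Phi_{t-1}$ depends only on $p,\mu_1,\dots,\mu_{t-1}$, so the payoff of player $t$ is linear in $\mu_t$. The payoff of player 0 is concave in $p$. All payoffs are continuous by dominated convergence. Fix an equilibrium given by Lemma A.2. Then $p$ minimizes $\langle\lambda,f\rangle$ on $\Theta'$, and each $\mu_t$ is supported on the maximizers of $j\mapsto\Phi_{t-1}(\epsilon e_j)$.

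**Bounding $\Phi_N(0)$ from below.** Apply (3) at $q=\sigma W_{t-1}$ and take expectations:

$$\sum_j\Phi_{t-1}(\epsilon e_j)\ge e^{-\beta\delta}\Phi_{t-1}(0).$$

Therefore the inequality

$$\Phi_{t-1}(q)\ge\frac{e^{-\beta\delta}}m\Phi_{t-1}(0)\tag{6}$$

holds at $q=\epsilon e_j$ for each $j$ in the support of $\mu_t$. It also holds at $q=0$. By log-concavity, it holds on the convex hull of these points.

The vector $X_t$ is nonnegative and vanishes outside the support of $\mu_t$. Since $\mathbb E\|X_t\|_1=k$, we have $\|X_t\|_1\le2k$ with probability at least $1/2$. On that event, $\sigma X_t$ lies in the convex hull above. By independence and (6),

$$\Phi_t(0)=\mathbb E\,\Phi_{t-1}(\sigma X_t)\ge\frac{e^{-\beta\delta}}{2m}\Phi_{t-1}(0).$$

Since $\Phi_0(0)\ge1$, iterating and using (4) gives

$$\Phi_N(0)\ge\exp\big(-N(\log(2m)+k/64)\big).\tag{7}$$

**Bounding $\Phi_N(0)$ from above.** Let $\mathcal R$ be the set of nonnegative vectors of the form $f(p)-f(\theta)+\frac\sigma{32}\mathbf 1$ with $\theta\in\Theta'$. It is compact and nonempty. Define

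$$H=\max_{r\in\mathcal R}\sum_aU_a\min\{1,r_{i(a)}/\sigma\}.$$

By (5), $\sum_a(\mathbb EU_a)e_{i(a)}=D\lambda$. Lemma A.4 and (4) give

$$\mathbb EH\le\frac D{32}+\frac{\kappa\sqrt D}\sigma\le\frac D{16}.$$

Let $H_a$ be the same maximum with term $a$ deleted. Then $H-H_a$ is nonnegative and at most the $a$-th term at a fixed maximizer for $H$. Lemma A.3 therefore applies, and Markov's inequality gives

$$\Pr(H\ge D/4)\le e^{(e-1)D/16-D/4}\le e^{-D/8}.$$

By (5), $\mathbb E\sum_aU_a^2\ge D/2$. The multiplicative Chernoff bound gives $\Pr(\sum_aU_a^2<D/4)\le e^{-D/16}$.

Suppose $V_p(\sigma W_N)\le\sigma/32$. Then some $r\in\mathcal R$ satisfies $r\ge\sigma W_N$. For this $r$, we have $\min\{1,r_{i(a)}/\sigma\}\ge U_a$ for all $a$, so $H\ge\sum_aU_a^2$. One of the two unlikely events above must then occur. Hence

$$\Pr\big(V_p(\sigma W_N)\le\sigma/32\big)\le2e^{-D/16}.$$

Optimality of $p$ also gives $V_p(q)\ge\langle\lambda,q\rangle\ge0$ for $q\ge0$. Since $\beta\sigma/32=D/16$, we obtain

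$$\Phi_N(0)\le3e^{-D/16}.\tag{8}$$

**Conclusion.** Combining (7) and (8), with $D=Nk$, yields

$$\frac k{16}\le\log(6m)+\frac k{64}\le\frac{3k}{64},$$

a contradiction. ∎

**Proof of Theorem 3.2.** Apply Lemma A.5 to $\Theta'=\{\theta\in\Theta:f(\theta)\le f(\theta_0)+\alpha\mathbf 1\}$, obtaining $\theta^\circ$. If its margin over all of $\Theta$ were less than $\alpha\epsilon/(2M)$, there would be $\theta\in\Theta$, $j\in[m]$ and $0\le s<\alpha\epsilon/(2M)$ with

$$f(\theta)\le f(\theta^\circ)-\epsilon e_j+s\mathbf 1.$$

Let $\theta'=(1-s/\alpha)\theta+(s/\alpha)\theta_0$. By convexity,

$$f(\theta')\le f(\theta_0)+(1-s/\alpha)(\alpha+s)\mathbf 1\le f(\theta_0)+\alpha\mathbf 1,$$

so $\theta'\in\Theta'$. The objectives take values in $[0,1]$, so also $f(\theta')\le f(\theta)+(s/\alpha)\mathbf 1$. Hence

$$\rho'(f(\theta^\circ)-\epsilon e_j)\le s+s/\alpha<\epsilon/M,$$

contradicting Lemma A.5. ∎

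### A.2 Theorem 3.4: correctness and sample size

**Correctness.** Suppose steps 1 and 4 meet their accuracy requirements. Apply Theorem 3.2 to a TCH minimizer $\theta_0$, with $\alpha/2$ in place of $\alpha$. The resulting $\theta^\circ$ has margin at least $7\tau$. Round $f(\theta^\circ)$ up to a grid point $z^\circ$. Then $\rho(z^\circ)\le0$ and $\operatorname{mar}_\epsilon(z^\circ)\ge6\tau$, so $z^\circ$ survives step 2.

The selected point $z$ therefore satisfies

$$\max_iw_iz_i\le\operatorname{TCH}^*+\alpha/2+\tau,\qquad \rho(z)\le2\tau,\qquad\operatorname{mar}_\epsilon(z)\ge4\tau.$$

The output has $f(\hat\theta)\le z+3\tau\mathbf 1$, so its TCH error is at most $\alpha/2+4\tau\le\alpha$. If $f(\theta)\le f(\hat\theta)-\epsilon e_j$ for some $\theta$ and $j$, then $\rho(z-\epsilon e_j)\le3\tau$, which contradicts the margin of $z$.

**Parts (a) and (b).** Let $\hat f$ be the empirical objectives. With the stated sample sizes, $\sup_{i,\theta}|\hat f_i(\theta)-f_i(\theta)|\le\tau/2$ with probability at least $1-\gamma$. In (a), this follows from the uniform deviation bound $C\sqrt{\log(m/\gamma)/n}$ for Lipschitz losses of bounded linear predictors (Bartlett & Mendelson, 2002, with a union bound over $i$). In (b), it follows from Hoeffding's inequality for the $mT$ pairs of an objective and a model.

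Define $\hat\rho$ using $\hat f$, and use the empirical minimizer in step 4. Both accuracy requirements hold on this single event, for every $w$.

**Part (c).** Step 4 follows from Lemma 2.2 on fresh samples. For step 1, let $\phi(\lambda)=\min_\theta\langle\lambda,f(\theta)\rangle$. The minimax theorem gives

$$\rho(z)=\max_{\lambda\in\Delta_m}\big(\phi(\lambda)-\langle\lambda,z\rangle\big).\tag{9}$$

Let $B=\lceil4/\tau^2\rceil$, and let $\mathcal N\subset\Delta_m$ consist of the vectors whose entries are multiples of $1/B$. Then $|\mathcal N|\le m^B$.

We use Maurey's sampling argument. Given $\lambda$, take $p$ and $g_i$ as in (2), with $\Theta'=\Theta$. Let $\hat\lambda\in\mathcal N$ be the empirical distribution of $B$ independent draws from $\lambda$. Then

$$\phi(\hat\lambda)\ge\langle\hat\lambda,f(p)\rangle-\Big\|\sum_i(\hat\lambda_i-\lambda_i)g_i\Big\|.$$

Thus $\mathbb E\phi(\hat\lambda)\ge\phi(\lambda)-B^{-1/2}$ and $\mathbb E\hat\lambda=\lambda$. Restricting (9) to $\mathcal N$ therefore changes its value by at most $\tau/2$, for every $z$.

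For each $\lambda\in\mathcal N$, run online gradient descent on the sample losses $\langle\lambda,f(\cdot;\xi_t)\rangle$, and let $\hat\phi(\lambda)$ be its average incurred loss. The regret is at most $C\sqrt n$ (Zinkevich, 2003). As in Cesa-Bianchi et al. (2004), we bound $\hat\phi(\lambda)$ from both sides:

- The regret bound and Hoeffding's inequality at $p$ bound it from above.
- Each incurred loss has conditional mean at least $\phi(\lambda)$, so Azuma's inequality bounds it from below.

A union bound gives, with probability at least $1-\gamma/2$,

$$\max_{\lambda\in\mathcal N}|\hat\phi(\lambda)-\phi(\lambda)|\le C\sqrt{\frac{B\log m+\log(1/\gamma)}n}.$$

This is at most $\tau/2$ once $n\ge C\tau^{-4}\log(m/\gamma)$. The estimate $\hat\rho(z)=\max_{\lambda\in\mathcal N}(\hat\phi(\lambda)-\langle\lambda,z\rangle)$ then satisfies step 1. ∎

### A.3 Theorems 4.1 and 4.2: proofs

Both proofs use samples $\xi\in\{-1,1\}$ with mean $sb$, where the sign $s$ is unknown and $0<b\le1/2$. The relative entropy between the two laws is $b\log\frac{1+b}{1-b}\le4b^2$. By Pinsker's inequality, identifying $s$ with probability at least $3/4$ under both laws requires

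$$n\ge\frac1{8b^2}.\tag{10}$$

**Proof of Theorem 4.1.** Let $k=\min\{m-1,\lfloor1/(512\epsilon^2)\rfloor\}$ and $b=512\alpha\epsilon/k\le1/2$. Take

$$\theta=(x,t,y)\in[0,16\epsilon]^k\times[0,\tfrac12]\times[-\tfrac14,\tfrac14].$$

This box has diameter at most 1. With $\bar x=\frac1k\sum_jx_j$, define

$$f_j(\theta)=\tfrac18(1+2\bar x-x_j-t)\quad(j\le k),\qquad f_m(\theta;\xi)=\tfrac12+4\alpha t-\tfrac12\xi y,$$

and let all other objectives be zero. These losses are affine and 1-Lipschitz, with values in $[0,1]$. The objective $f_m$ is always the largest, so every $(\alpha,\epsilon)$-solution has $t\le1/4$.

Such a solution also has some $x_j<8\epsilon$. Otherwise, subtracting $8\epsilon$ from every $x_j$ would lower $f_1,\dots,f_k$ by $\epsilon$ and change no other objective.

Suppose that $sy\le0$. Add $8\epsilon$ to this $x_j$ and $16\epsilon/k$ to $t$, and replace $y$ by $s/4$. The new point is feasible. The objective $f_j$ falls by $\epsilon$, and the other objectives with index below $m$ are unchanged. The objective $f_m$ changes by at most $64\alpha\epsilon/k-b/8=0$. This contradicts $\epsilon$-undominatedness.

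Every $(\alpha,\epsilon)$-solution therefore has $sy>0$ and reveals $s$. By (10), $n\ge k^2/(2^{21}\alpha^2\epsilon^2)$. ∎

**Proof of Theorem 4.2.** Take $b=1/m$ and

$$\ell_j(h_t)=\tfrac14\mathbf 1[t\le j]\quad(j<m),\qquad \ell_m(h_t;\xi)=\frac12+\frac t{4m}+\frac{(-1)^t\xi}4.$$

The TCH value of $h_t$ is $f_m(h_t)=\frac12+\frac{t+s(-1)^t}{4m}$. The model $h_m$ has TCH error at least $\frac{m-3}{4m}\ge\frac18>\alpha$, so it is not a solution.

If $t<m$ and $s(-1)^t=1$, then $h_{t+1}$ is no worse than $h_t$ in any objective and is better by $1/4$ in $f_t$. A successful output $h_t$ thus has $s=-(-1)^t$, and (10) gives $n\ge m^2/8$. ∎

### A.4 Theorem 4.3: construction and proof

**Lemma A.6 (Anbalagan et al., 2015, Theorem 4.4, with arcs reversed).** For every positive integer $L$, there is a finite loopless digraph with no directed cycle of length at most $L$ in which every set of at most $L$ vertices has a common out-neighbor.

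**Construction.** Put $\zeta=1/(16K)$, $\Lambda=2^{K+1}$, $\iota=4^{-K}/\Lambda$ and $L=\Lambda/\iota$. Take the digraph of Lemma A.6. Let $Y$ be the set of pairs $(x,b)$ of nonnegative vectors, indexed by its vertices, such that $\|x\|_1+\|b\|_1\le\Lambda$ and

$$\|x_S\|+\tfrac12\|b_{S'}\|\le1\quad\text{for all vertex sets }S,S'\text{ with no arc from }S'\text{ to }S.\tag{11}$$

Here $x_S$ is the restriction of $x$ to $S$. The set $Y$ is compact and convex. Taking $S'$ or $S$ empty gives $\|x\|\le1$ and $\|b\|\le2$. The domain $Y^K$, whose points are $(x_l,b_l)_{l\in[K]}$, therefore has diameter at most $\sqrt{10K}$.

For each tuple $v=(v_1,\dots,v_K)$ of nonnegative unit vectors, define a utility $u^v=u_K$ on $Y^K$ by

$$u_0=0,\qquad u_l=\langle v_l,b_l\rangle+\min\{\langle v_l,x_l\rangle,\ u_{l-1}\}.$$

It takes values in $[0,3]$ and is nondecreasing in every coordinate. It is a minimum of linear functions whose gradients have norm at most $\sqrt{K+1}$, so it is concave and $\sqrt{K+1}$-Lipschitz.

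Starting from an arbitrary point of $Y^K$, we make three moves. Together they raise one utility noticeably and lower every utility very little.

**Sparsifying.** In every pair $(x_l,b_l)$, set both entries to zero at each vertex where their sum is less than $\iota$. Each pair is now supported on at most $L$ vertices. The point moves by at most $\sqrt{K\iota\Lambda}=\sqrt K\,2^{-K}$, so each utility falls by at most $2K2^{-K}$.

**Choosing a utility.** For each pair $(x,b)=(x_l,b_l)$, we find a nonnegative unit vector $v_l^*$ with

$$\langle v_l^*,x\rangle\ge\zeta,\qquad\langle v_l^*,b\rangle\le4\zeta^2.\tag{12}$$

If $\|x\|^2\le1-\zeta^2$, take a common out-neighbor $j$ of the support of the pair. It lies outside the support. Add $\zeta e_j$ to $x$ and put $v_l^*=e_j$. Constraint (11) still holds, because $j\in S$ forces $b_{S'}=0$, and the new $x$ has norm at most 1.

If $\|x\|^2>1-\zeta^2$, order the support so that all arcs within it point forward. This is possible because it contains no directed cycle. Let $s\ge0$ be the least position with $\|b_{>s}\|\le4\zeta^2$. If $s\ge1$, apply (11) with $S$ the positions up to $s$ and $S'$ the positions from $s$ on. This gives $\|x_{\le s}\|\le1-2\zeta^2$, which also holds when $s=0$. Hence $\|x_{>s}\|^2>\zeta^2$, and $v_l^*=x_{>s}/\|x_{>s}\|$ satisfies (12).

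No utility decreases in this move. By (12), the resulting point has $u^{v^*}\le4K\zeta^2=\zeta/4$.

**Transferring mass.** Let $r_l=1/(2^l-1)$ and $P_l=\prod_{i=l+1}^{K+1}(1-r_i)$. Then

$$(1-r_{l+1})(1+r_l/2)=1,\qquad P_{l-1}=(1-r_l)P_l,\qquad P_1=\frac{2^K}{2^{K+1}-1}>\frac12.$$

Replace each pair $(x_l,b_l)$ by $P_l\big((1-r_l)x_l,\ b_l+r_lx_l\big)$. The left side of (11) is now at most $P_l(1+r_l/2)\le1$. The $\ell_1$ norm is at most $P_K(\Lambda+1)\le\Lambda$. The new point thus lies in $Y^K$.

Its utilities satisfy

$$u_l'=P_l\big(\langle v_l,b_l\rangle+r_l\langle v_l,x_l\rangle\big)+\min\{P_{l-1}\langle v_l,x_l\rangle,\ u_{l-1}'\}.$$

Induction gives $u_l'\ge P_lu_l$, so every utility falls by at most $3r_{K+1}\le3\cdot2^{-K}$. For $v=v^*$, we have $u_1'\ge P_1\zeta$, and $u_l'\ge\min\{P_{l-1}\zeta,u_{l-1}'\}$ for $l\ge2$. Hence $u_K'\ge\zeta/2$.

**Conclusion.** Over the three moves, every utility falls by at most $5K2^{-K}$, while $u^{v^*}$ rises by at least $\zeta/4-2K2^{-K}$. By compactness, there is a finite set of tuples whose utilities approximate every $u^v$ uniformly within $\zeta/16$. One of these utilities rises by at least $\zeta/8-2K2^{-K}$.

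Take the objectives $1-u^v/(5K)$ for $v$ in this finite set, and shrink the domain by the factor $\sqrt{10K}$. The domain now has diameter at most 1, and the objectives are convex and 1-Lipschitz with values in $[0,1]$. For every $\theta$, we have found $\theta'$ and $j$ with

$$f(\theta')\le f(\theta)-\frac{\zeta}{40K}e_j+2^{-K}\mathbf 1.$$

Since $\zeta/(40K)=\epsilon$, this proves $\operatorname{mar}_\epsilon(f(\theta))\le2^{-K}$. ∎
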